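\documentclass[11pt, letterpaper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{The Value of Lookahead in the Recycling Game,\\ with an Application to Deterministic Victim Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(P,M)$-recycling game models the contention among $M$ steal attempts made by $P$ processors. An adaptive adversary can force an expected total delay of only $O(M)$, but the proof needs each random choice to stay secret until it is used.

We determine what this secrecy is worth. If $M\ge P$ and the adversary sees the next $\ell$ random choices of every processor, then the largest expected delay that it can force is
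\[\Theta\Big(M\sqrt{\log(2+\min\{\ell,\,P,\,M/P\})}\Big).\]
This includes the case $\ell=\infty$. We also consider deterministic processors that repeatedly sweep through all victims. For large $P$ and $M\ge P^2$, the best sweeping orders have worst-case delay $\Theta(M\sqrt{\log P})$ in the game.
\end{abstract}

\section{Introduction}

In randomized work stealing, an idle processor picks a random victim and asks it for work. Requests to the same victim are served one at a time, so they can delay each other. Blumofe and Leiserson \cite{BL} modeled these delays by the \emph{$(P,M)$-recycling game}.

The game has $P\ge2$ balls (the thieves) and $P$ initially empty bins (the victims). In each step, a player chooses some of the balls that are not in bins and tosses them, one after another, into random bins. The player then takes one ball out of every non-empty bin. The \emph{delay} $X_i$ of the $i$th toss is the number of balls that it finds in its bin. The player makes $M$ tosses and wishes to maximize the \emph{total delay} $D=\sum_i X_i$. Kuszmaul and Qi used a multiplicative form of Azuma's inequality to correct and strengthen the original analysis.

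\begin{theorem}[\cite{KQ}]\label{thm:kq}
For every adaptive player and $\eps\in(0,1)$, we have $D=O(M+P\log(1/\eps))$ with probability at least $1-\eps$.
\end{theorem}

The proof rests on one observation. The player commits to a toss before learning where it will land, and so each toss has conditional expected delay at most $1$. This observation says nothing about victims that are drawn in advance and become known to the player, or that are read from a fixed table. A player who knows where the balls are going can hold some of them back, and advance others, until many are about to enter the same bin. How much delay can such a player cause?

\paragraph{This paper: a player who looks ahead.}
Give each ball $r$ a \emph{tape} $\sigma_r(1),\sigma_r(2),\ldots\in[P]$, and let its $p$th toss land in bin $\sigma_r(p)$. A player with \emph{lookahead $\ell$} can at all times see the next $\ell$ unused entries of every tape. With independent uniform entries, $\ell=0$ is the original game.

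The martingale argument degrades linearly with $\ell$. A newly visible entry has the same value as up to $\ell+1$ visible or in-use entries on average, which gives $\E[D]=O(\ell M)$ for $1\le \ell\le M/P$. For $\ell=\infty$ we are left with the trivial bound $D\le PM$. Our main theorem shows that the true dependence is much milder, but unbounded.

\begin{restatable}{theorem}{MAIN}\label{thm:main}
Let $M\ge P$ and $\ell\in\{0,1,\ldots,\infty\}$, and let the tape entries be independent and uniform. The maximum of $\E[D]$ over players with lookahead $\ell$ is
\[\Theta\Big(M\sqrt{\log(2+\min\{\ell,\,P,\,M/P\})}\Big).\]
\end{restatable}

Throughout, logarithms are in base $2$ and all hidden constants are absolute.

\paragraph{Extensions.}
For unlimited lookahead, we also prove a tail bound with the same additive term as Theorem \ref{thm:kq}. A \emph{play} is any legal sequence of moves. A tape is \emph{sweeping} if it is a concatenation of permutations of $[P]$.

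\begin{restatable}{theorem}{TAIL}\label{thm:tail}
Suppose that the tape entries are independent and uniform, or that the tapes are sweeping and made of independent uniform permutations. For $\eps\in(0,1)$, with probability at least $1-\eps$, every play with any number $M\ge P$ of tosses satisfies
\[D=O\Big(M\sqrt{\log(2+\min\{P,\,M/P\})}+P\log(1/\eps)\Big).\]
\end{restatable}

\paragraph{An application: deterministic victim selection.}
Can well-chosen fixed tapes match Theorem \ref{thm:kq}? Some restriction is needed for this question to make sense: the tapes $\sigma_r\equiv r$ have no delay, but a thief must try different victims in order to find work. Sweeping tapes are a natural class. The simplest of them, the round-robin tapes $\sigma_r(p)=r+p \bmod P$, do very badly. The player can bring all balls into phase using fewer than $P^2$ tosses, and then collect an average delay of $(P-1)/2$ per toss. We find the optimal order of delay for the class.

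\begin{restatable}{theorem}{DET}\label{thm:det}
Let $P$ be sufficiently large.
\begin{enumerate}
\item[(a)] For every family of sweeping tapes and every $M\ge P^2$, some play has $D=\Omega(M\sqrt{\log P})$.
\item[(b)] There is a family of sweeping tapes on which every play with $M\ge P$ tosses has $D=O(M\sqrt{\log P})$.
\end{enumerate}
\end{restatable}

The family in part (b) is not explicit. Our lower bounds concern the game, whose player decides freely when each ball is tossed. We do not claim that a multithreaded computation can realize these plays.

Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} proves the upper bounds for unlimited lookahead, and Section \ref{sec:bounded} treats bounded lookahead.

\subsection{Related Work}

The closest work is that of Blumofe and Leiserson \cite{BL} and Kuszmaul and Qi \cite{KQ}, which treats $\ell=0$. We know of no earlier analysis of the game with lookahead or with fixed tapes.

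Processors that follow fixed sequences under an adversarial schedule have been studied with other objectives. Anderson and Woll \cite{AW} define a ``contention'' for families of permutations, which counts left-to-right maxima and measures redundant work rather than queueing. In the musical chairs game of Afek et al.\ \cite{MC}, the scheduler may advance only players that are in conflict, and the question is whether the game ends.

Our proofs borrow from geometric probability. The idea behind the lower bound, which is to spend a small change of slope at each of many scales, comes from the work of Ganguly, Ginsburg and Nam \cite{GGN} on last passage percolation with critical heavy tails. Baslingker, Spivak and Vir\'ag \cite{BSV} have since shown that the mean passage time in that planar model has order $n(\log n)^{3/4}$. There, one path collects weights from a given environment. Here $P$ paths create the weights for one another, and the exponent turns out to be $1/2$. We coordinate the paths by correlated sampling \cite{Broder,KT}.

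The upper bound is a chaining argument. Its factor $\sqrt{\log}$ has the same source as in the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} (see \cite{Talagrand}): a Lipschitz function is close to linear at most scales. The form of this fact that we use, inequality \eqref{eq:square}, is a dyadic version of estimates of Dorronsoro \cite{Dorronsoro} and Jones \cite{Jones}. We include its short proof.

\section{Forcing Delay with Lookahead}\label{sec:lower}

In this section we prove the lower bounds in Theorems \ref{thm:main} and \ref{thm:det}. The player cuts the visible part of each tape near its middle, choosing cut points that agree in value as often as possible. It then recurses on both halves. Letting the cuts move by a $\delta$ fraction of the length earns $\Omega(\delta)$ delay per toss at each level of recursion. If these displacements are unbiased, then most pieces stay balanced for about $1/\delta^2$ levels. So with $L$ levels we can take $\delta\approx1/\sqrt L$ and earn about $\sqrt L$ per toss.

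\begin{lemma}\label{lem:attack}
There is a constant $k_0$ such that the following holds for $k_0\le k\le P$. Suppose that the bins are empty, and that at least $P/4$ balls each have at least $k$ distinct values among their next $m$ entries. A player with lookahead $m$ can toss every ball exactly $m$ times, finish with empty bins, and cause delay $\Omega(Pk\sqrt{\log k})$.
\end{lemma}

\begin{proof}
For each such ball $r$, mark $k$ of its next $m$ entries that have distinct values. Call these values $s_r(1),\ldots,s_r(k)$, in tape order. We identify the $j$th marked entry with the real interval $[j-1,j)$. Let
\[L=\lfloor (\log k)/2\rfloor,\qquad \delta=\frac1{2\sqrt L},\]
and take $k_0$ large enough that $\delta\sqrt k\ge200$.

\medskip\noindent\textbf{Choosing the cuts.}
Take a complete binary tree with levels $0,\ldots,L-1$. For each ball $r$ as above, we assign an interval $I_{r,v}$ to each node $v$, starting with $[0,k)$ at the root. The \emph{window} of $I_{r,v}$ is its central subinterval of length $\delta|I_{r,v}|$.

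Each node has its own infinite sequence of independent \emph{darts}, uniform in $[P]\times[0,1)$ and shared by all balls. A dart $(s,u)$ proposes the point $j-1+u$ to ball $r$ if $s=s_r(j)$, and proposes nothing if there is no such $j$. The proposed point thus has density $1/P$ on $[0,k)$. The \emph{cut} of $r$ at $v$ is the first point proposed by a dart of $v$ that lies in the window of $I_{r,v}$. It splits $I_{r,v}$ into the intervals of the left and right children of $v$.

Fix a node $v$ at level $d$, and write $k_d=k2^{-d}\ge\sqrt k$. Given the darts of the earlier levels, each cut is uniform in its window. Hence $|I_{r,v}|/k_d$ is a product of $d$ independent variables uniform in $[1-\delta,1+\delta]$. It has mean $1$ and variance
\[(1+\delta^2/3)^d-1\le e^{1/12}-1.\]
By Chebyshev's inequality, $|I_{r,v}|\ge k_d/2$ with probability at least $0.65$.

Let $w=\delta k_d/2$, so that $100\le w\le P$, and let $t=\lceil P/w\rceil\le 2P/w$. Say that $r$ \emph{joins} $v$ if $|I_{r,v}|\ge k_d/2$ and its cut comes from one of the first $t$ darts of $v$. Given the first condition, each dart hits the window with probability at least $w/P$. So $r$ joins $v$ with probability at least $0.65(1-1/e)\ge 2/5$. The number $G_v$ of balls that join $v$ therefore has $\E[G_v]\ge P/10$.

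\medskip\noindent\textbf{Playing the cuts.}
If $r$ joins $v$, then its cut is at distance at least $|I_{r,v}|/4\ge1$ from both ends of $I_{r,v}$. Its cuts at all other nodes of level at most $d$ lie outside the interior of $I_{r,v}$. It follows that the cuts of $r$ at the nodes that it joins lie in distinct marked entries. These entries appear on the tape in the order of an in-order traversal of the tree.

The player visits the nodes in that order. At $v$, it first advances each joining ball until the entry containing its cut is next, making one toss per step. It then tosses all the joining balls in a single step, and waits for the bins to empty. After the last node it uses up what remains of the $m$ entries of each tape, again one toss per step.

The balls that join $v$ land in at most $t$ bins. By convexity, they cause delay at least $G_v^2/(2t)-G_v/2$, whose expectation is at least
\[\E[G_v]\left(\frac{\E[G_v]}{2t}-\frac12\right)\ge\frac P{10}\left(\frac w{40}-\frac12\right)\ge\frac{Pw}{500}.\]
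The $2^d$ nodes of level $d$ contribute at least $P\delta k/1000$, and so the whole tree contributes at least $Pk\sqrt L/2000$. The player fixes an outcome of the darts that achieves this much.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}(a)]
Apply Lemma \ref{lem:attack}, with $k=m=P$, to each of the first $\lfloor M/P^2\rfloor$ sweeps. Make the remaining tosses arbitrarily.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $m=\min\{\ell,P,\lfloor M/P\rfloor\}$. If $m<4k_0$, the player repeatedly tosses all the balls and waits for the bins to empty. The expected delay is at least $\lfloor M/P\rfloor(P-1)/2=\Omega(M)$.

Otherwise, the player runs $\lfloor M/(Pm)\rfloor$ phases, each using exactly $m$ entries of every tape. Since $m\le P$, the expected number of distinct values among $m$ entries is at least $P(1-e^{-m/P})\ge(1-1/e)m$. By Markov's inequality applied to the number of repeats, a given ball has fewer than $m/4$ distinct values with probability at most $1/2$. By Markov's inequality again, with probability at least $1/3$ there are at most $3P/4$ such balls. In that case the player applies Lemma \ref{lem:attack} with $k=\lceil m/4\rceil$. In the other case it simply uses up the entries of the phase. Each phase has expected delay $\Omega(Pm\sqrt{\log m})$.
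\end{proof}

\section{Analyzing the Game with Unlimited Lookahead}\label{sec:upper}

In this section we prove the following theorem.

\TAIL*

Call a random tape $\sigma$ \emph{spread} if, for every finite set $F$ of pairs $(p,s)$,
\[\Pr[\sigma(p)=s\text{ for all }(p,s)\in F]\le(3/P)^{|F|}.\]
Both kinds of tape in the theorem are spread, because $(P-j)!/P!\le (P!)^{-j/P}\le(e/P)^j$. We prove a slightly more general statement, which we will need in Section \ref{sec:bounded}.

\begin{prop}\label{prop:trunc}
Let the tapes be independent and spread, and let $\eps\in(0,1)$. With probability at least $1-\eps$, every play with $M\ge P$ tosses satisfies, for all integers $1\le H\le P$,
\[\sum_{i=1}^M\min\{X_i,H\}=O\Big(M\sqrt{\log(2+\min\{H,M/P\})}+P\log(1/\eps)\Big).\]
\end{prop}

Since $X_i<P$, the case $H=P$ is Theorem \ref{thm:tail}. Taking $\eps=1/2$ for sweeping tapes then gives Theorem \ref{thm:det}(b).

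The proof has three parts. First, large delay requires bins that receive far more than their share of the tosses at some time scale. Second, every play has short approximate descriptions at most scales. Third, the number of tosses that the player can steer into such bins is at most proportional to the length of the description, up to a small error term.

\paragraph{Notation.}
Appending tosses to a play does not change the earlier delays. So, at the cost of at most doubling $M$, we assume that $M=Pn$ for a power of two $n$. Divide the tosses into \emph{rounds} $0,\ldots,n-1$ of $P$ consecutive tosses each. Rounds are unrelated to the steps of the game.

In this section $w$ always ranges over $1,2,4,\ldots$. At \emph{scale} $w$, \emph{block} $b$ consists of the rounds in $[bw,(b+1)w)$. A \emph{cell} is a pair $(b,s)$ with $0\le b<\lceil n/w\rceil$ and $s\in[P]$. It contains the tosses of block $b$ that land in bin $s$. A cell is \emph{crowded} if it contains more than $200w$ tosses. Let $Y_w$ be the total number of tosses in crowded cells at scale $w$.

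\subsection{From Delay to Crowding}

\begin{lemma}\label{lem:crowd}
For all tapes, all plays and all integers $H\ge1$,
\[\sum_i\min\{X_i,H\}=O\Big(M+\sum_{w\le H}wY_w\Big).\]
\end{lemma}

\begin{proof}
Let toss $i$ put a token $i$ into its bin, and let each removal delete the oldest token of the bin. Every bin holds as many tokens as balls, whichever balls the player removes. Let $\tau_i$ be the number of later tosses made while token $i$ is present, and let $F_i$ be the number of these that land in its bin. At most $P$ tokens are present at once, so $\sum_i\tau_i\le PM$.

Count the pairs $(i,i')$ such that $i'$ is one of the next $H$ tosses into the bin of $i$, and token $i$ is present when $i'$ is made. The tokens in a bin are its most recent ones, so counting in two ways gives
\[\sum_i\min\{X_i,H\}=\sum_i f_i,\qquad\text{where } f_i=\min\{F_i,H\}.\]

Call a toss in cell $(b,s)$ \emph{$w$-heavy} if $(b,s)$ and $(b+1,s)$ together contain more than $400w$ tosses. In that case either $(b,s)$ is crowded, or $(b+1,s)$ is crowded and contains more tosses than $(b,s)$. Hence at most $2Y_w$ tosses are $w$-heavy.

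Let $w_i$ be the smallest scale with $w_iP\ge\tau_i$. Then $w_i\le1+2\tau_i/P$, and so $\sum_iw_i\le3M$. At any scale $w\ge w_i$, the tosses counted by $F_i$ lie in the block of $i$ or the next one. If $f_i>400w_i$, take the largest $w$ with $400w<f_i$. Then $w_i\le w\le H$, toss $i$ is $w$-heavy, and $f_i\le800w$. Therefore
\[\sum_if_i\le1200M+1600\sum_{w\le H}wY_w.\qedhere\]
\end{proof}

\subsection{Describing a Play at Each Scale}

A \emph{word} is a binary string whose length $N$ is a power of two. Its \emph{profile} $z(u)$ is the number of zeros among its first $u$ letters, extended to $[0,N]$ by linear interpolation.

A play gives each ball $r$ a \emph{schedule word} $\omega_r$. For each round in turn, write a $1$ for every toss of $r$ in that round, and then write a $0$. Finally, pad with zeros up to the next power of two. The $p$th $1$ of $\omega_r$ is preceded by exactly $t$ zeros if the $p$th toss of $r$ is in round $t$. The lengths $N_r$ of these words satisfy $N_r\ge n$ and
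\begin{equation}\label{eq:lengths}
\sum_rN_r\le 2(M+Pn)=4M.
\end{equation}

\begin{lemma}\label{lem:code}
For each scale $w$ there is a map $\kappa_w$ from words to binary strings, called codewords, with the following properties.
\begin{enumerate}
\item[(a)] We have $\sum_\kappa2^{-|\kappa|}\le2$, where $\kappa$ ranges over the image of $\kappa_w$.
\item[(b)] A word with codeword $\kappa$ has length at most $w2^{|\kappa|}$. Two words with the same non-empty codeword have the same length, and their profiles differ by at most $3w$ everywhere.
\item[(c)] For every schedule word $\omega$ of length $N$ from a play with $n$ rounds, and every $H\ge1$,
\[\sum_{w\le H}w\,|\kappa_w(\omega)|=O\Big(N\sqrt{\log(2+\min\{H,n\})}\Big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a word of length $N$ with profile $z$. Let $I$ and $J$ range over the dyadic subintervals of $[0,N]$ of length at least $1$. The \emph{chord} over $I$ is the linear function that agrees with $z$ at the ends of $I$. Let $\Delta_I$ be the maximum over $I$ of the absolute difference between $z$ and this chord. Note that $\Delta_I=0$ if $|I|=1$, and that $\Delta_I$ is at most the number of zeros in $I$.

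\medskip\noindent\textbf{A square-sum bound.}
We first show that
\begin{equation}\label{eq:square}
\sum_I\frac{\Delta_I^2}{|I|}\le4N.
\end{equation}
Let $c_J$ be $z$ minus the chord over $J$, evaluated at the midpoint of $J$. Let $\Lambda_J$ be the tent function of height $1$ on $J$. On $I$, the difference between $z$ and its chord is $\sum_{J\subseteq I}c_J\Lambda_J$. The derivatives $\Lambda_J'$ are orthogonal to each other and to constants, and have squared norms $4/|J|$. Thus
\[\sum_J\frac{4c_J^2}{|J|}\le\int_0^N(z')^2\le N.\]
Let $a_{I,j}$ be the sum of $c_J^2$ over the $J\subseteq I$ of length $2^{-j}|I|$. Tents of equal length do not overlap, so $\Delta_I\le\sum_{j\ge0}\sqrt{a_{I,j}}$. Since $\sum_{j\ge0}2^{-j/2}<4$, the Cauchy--Schwarz inequality gives
\[\frac{\Delta_I^2}{|I|}\le4\sum_{j\ge0}2^{-j/2}\,\frac{a_{I,j}}{2^{-j}|I|}.\]
Summing over $I$ yields at most $16\sum_Jc_J^2/|J|$, which proves \eqref{eq:square}.

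\medskip\noindent\textbf{The code.}
If $N\le w$, the codeword is empty. Otherwise, let $q(u)=\lfloor z(u)/w\rfloor$. Write $\log(N/w)$ in unary, and write $q(N)$ using $1+\log(N/w)$ bits. Then process $[0,N]$ by the following recursive rule.

To process $I=[x,y]$, write one bit saying whether $\Delta_I>w$. If not, call $I$ a \emph{leaf} and stop. If so, write the integer $2q((x+y)/2)-q(x)-q(y)$ in a self-delimiting code, and process the two halves of $I$. This integer has absolute value at most $2\Delta_I/w+2$, so it takes $O(1+\log(\Delta_I/w))$ bits.

The non-empty codewords are prefix-free, and so Kraft's inequality gives (a). A non-empty codeword has length at least $\log(N/w)$. It determines $N$, the leaves, and the values of $q$ at their ends. If two words share it, then on each leaf both profiles are within $w$ of their chords, and the two chords are within $w$ of each other. This gives (b).

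\medskip\noindent\textbf{The total length.}
For any $\Delta\ge0$,
\[\sum_{w\le H,\;w<\Delta}w\big(1+\log(\Delta/w)\big)=O\Big(\sum_{w\le\min\{\Delta,H\}}\sqrt{\Delta w}\Big)=O\big(\min\{\Delta,\sqrt{\Delta H}\}\big).\]
Apply this with $\Delta=N$ to the first part of the codewords, and with $\Delta=\Delta_I$ to the bits spent on splitting $I$ (including the first bit of each half). We obtain
\begin{equation}\label{eq:total}
\sum_{w\le H}w\,|\kappa_w(\omega)|=O\Big(N+\sum_I\min\{\Delta_I,\sqrt{\Delta_IH}\}\Big).
\end{equation}
Let $h=\min\{H,n\}$. By \eqref{eq:square} and the Cauchy--Schwarz inequality,
\[\sum_{|I|\le h}\Delta_I\le\sqrt{4N}\,\Big(\sum_{|I|\le h}|I|\Big)^{1/2}\le2N\sqrt{1+\log h}.\]
It remains to check that the longer intervals contribute $O(N)$ to \eqref{eq:total}. If $h=H$, they contribute at most $\sum_{2^j>H}(N/2^j)\sqrt{2^jH}=O(N)$. If $h=n$, consider the intervals of one length $2^j$. Those that precede the padding contain at most $n$ zeros in all. Those inside the padding have $\Delta_I=0$, and at most one interval is of neither kind. So the contribution is at most $\sum_{n<2^j\le N}(n+2^j)=O(N)$. This gives (c).
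\end{proof}

\subsection{From Crowding to Description Length}

\begin{lemma}\label{lem:random}
Let the tapes be independent and spread. For all powers of two $n$ and $w$, there is a random variable $Z_{n,w}\ge1$, depending only on the tapes, such that $\E[Z_{n,w}]\le\exp(2^{-w}Pn)$ and every play with $Pn$ tosses satisfies
\[Y_w\le4\sum_r|\kappa_w(\omega_r)|+2\log Z_{n,w}.\]
\end{lemma}

\begin{proof}
For a codeword $\kappa$ and a block $b$, let $U(\kappa,b)$ be the set of all $p$ such that, in some word with codeword $\kappa$, the number of zeros preceding the $p$th $1$ lies in $[bw,(b+1)w)$. A ball with codeword $\kappa$ can use only tape positions in $U(\kappa,b)$ during block $b$. By Lemma \ref{lem:code}(b),
\begin{equation}\label{eq:Ucrude}
|U(\kappa,b)|\le w2^{|\kappa|}.
\end{equation}
We claim that the codewords $\kappa_r=\kappa_w(\omega_r)$ of any play also satisfy
\begin{equation}\label{eq:Usum}
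\sum_r|U(\kappa_r,b)|\le15wP.
\end{equation}
Let $t_r$ be the number of tosses of $r$ in blocks $b-3,\ldots,b+3$. Since $\sum_rt_r\le7wP$, it suffices to show that $|U(\kappa_r,b)|\le8w+t_r$. If $\kappa_r$ is empty, this follows from \eqref{eq:Ucrude}. Otherwise, each $p\in U(\kappa_r,b)$ has the form $u-\tilde z(u)$, where $u\in[N_r]$ and $\tilde z$ is the profile of a word with codeword $\kappa_r$ such that $\tilde z(u)\in[bw,(b+1)w)$. The profile $z$ of $\omega_r$ then has $z(u)\in[(b-3)w,(b+4)w)$. The letters $u$ of $\omega_r$ with this last property form an interval containing at most $7w$ zeros and at most $t_r$ ones. Since $\tilde z(u)$ is one of $w$ consecutive integers, there are at most $8w+t_r$ possibilities for $p$. This proves \eqref{eq:Usum}.

\medskip\noindent\textbf{A fixed set of cells.}
For a set $S$ of cells and a codeword $\kappa$, define
\[\Gamma(\kappa,S)=\bigcup_{(b,s)\in S}U(\kappa,b)\times\{s\},\qquad\mu(\kappa,S)=\frac{5|\Gamma(\kappa,S)|}P.\]
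Let $h_r(\kappa,S)$ be the number of pairs $(p,s)\in\Gamma(\kappa,S)$ with $\sigma_r(p)=s$. Then $2^{h_r(\kappa,S)}$ counts the sets of such pairs. Since $\sigma_r$ is spread,
\[\E\big[2^{h_r(\kappa,S)}\big]\le(1+3/P)^{|\Gamma(\kappa,S)|}\le2^{\mu(\kappa,S)}.\]
Define
\[R_r(S)=1+\sum_\kappa2^{-2|\kappa|-\mu(\kappa,S)}\big(2^{h_r(\kappa,S)}-1\big).\]
Every term is non-negative, and $2^{-2|\kappa|-\mu(\kappa,S)}\le1$. So for every $\kappa$,
\begin{equation}\label{eq:R}
\log R_r(S)\ge h_r(\kappa,S)-\mu(\kappa,S)-2|\kappa|.
\end{equation}
On the other hand, by the inequality $1-2^{-\mu}\le\mu\ln2$, by \eqref{eq:Ucrude}, and by Lemma \ref{lem:code}(a),
\[\E[R_r(S)]\le1+\ln2\sum_\kappa2^{-2|\kappa|}\cdot\frac{5|S|w2^{|\kappa|}}P\le1+\frac{10w|S|\ln2}P\le2^{10w|S|/P}.\]

\medskip\noindent\textbf{All sets of cells.}
Let
\[Z_{n,w}=\sum_S2^{-11w|S|}\prod_rR_r(S).\]
The empty set contributes $1$. The tapes are independent and there are at most $Pn$ cells, so
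\[\E[Z_{n,w}]\le\sum_S2^{-w|S|}\le(1+2^{-w})^{Pn}\le\exp(2^{-w}Pn).\]

Now consider any play, and let $S$ be its set of crowded cells. If the $p$th toss of $r$ lies in a cell of $S$, then $(p,\sigma_r(p))\in\Gamma(\kappa_r,S)$. Thus $\sum_rh_r(\kappa_r,S)\ge Y_w$. By \eqref{eq:Usum}, $\sum_r\mu(\kappa_r,S)\le75w|S|$. Keeping only the term of $Z_{n,w}$ for this $S$, and using \eqref{eq:R}, we get
\[\log Z_{n,w}\ge Y_w-86w|S|-2\sum_r|\kappa_r|.\]
The cells of $S$ are crowded, so $86w|S|\le Y_w/2$. The lemma follows.
\end{proof}

We conclude the section by combining the three lemmas.

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
By Markov's inequality, the bound
\[Z_{n,w}\le\frac{4nP}{w\eps}\exp(2^{-w}Pn)\]
fails with probability at most $\eps w/(4nP)$. These probabilities sum to at most $\eps$ over all powers of two $n\ge1$ and $w\le P$. Suppose that the bound never fails. Then for every $n$,
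\[\sum_{w\le P}w\log Z_{n,w}=O\Big(Pn\sum_ww2^{-w}+\sum_{w\le P}w\log\frac{4nP}{w\eps}\Big)=O\big(Pn+P\log(1/\eps)\big).\]
For a play with $M=Pn$ tosses, Lemmas \ref{lem:crowd} and \ref{lem:random} now give
\[\sum_i\min\{X_i,H\}=O\Big(M+P\log(1/\eps)+\sum_r\sum_{w\le H}w\,|\kappa_w(\omega_r)|\Big).\]
By Lemma \ref{lem:code}(c) and \eqref{eq:lengths}, the double sum is $O(M\sqrt{\log(2+\min\{H,n\})})$.
\end{proof}

\begin{remark}
The case $M=P^2$ has a purely combinatorial consequence. Write $P$ permutations of $[P]$ as rows and align them by inserting gaps. Score one point for each pair of equal symbols that share a column. An alignment defines a play, in which the player tosses one column per step and then waits for the bins to empty. The delay of this play equals the score, and the play in Lemma \ref{lem:attack} has this form. So for large $P$, \emph{every} family of $P$ permutations has an alignment of score $\Omega(P^2\sqrt{\log P})$. By Theorem \ref{thm:tail}, a uniformly random family has optimal score $O(P^2\sqrt{\log P})$ with probability at least $1-2^{-P}$.
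\end{remark}

\section{Analyzing the Game with Bounded Lookahead}\label{sec:bounded}

In this section we complete the proof of the main theorem.

\MAIN*

Proposition \ref{prop:trunc} handles the tosses whose delay is at most polynomial in $\ell$. We show that the remaining tosses contribute only $O(M)$. The argument starts from the observation behind Theorem \ref{thm:kq}, applied at the moment when an entry is revealed rather than used.

\begin{lemma}\label{lem:large}
Let the tape entries be independent and uniform, and let $2\le\ell\le M/P$. For every player with lookahead $\ell$,
\[\E\Big[\sum_{i:\,X_i>2\ell^3}X_i\Big]=O(M).\]
\end{lemma}

\begin{proof}
Reveal the entries one at a time. First reveal the initial $\ell$ entries of each tape, in order. Then, just after each toss, reveal the next hidden entry of the tossed ball. In total $M'=M+P\ell\le2M$ entries are revealed. Which entry comes next is determined by the past, including the player's random choices, and its value is uniform given the past.

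An entry is \emph{in its bin} from the toss that uses it until that ball is next removed. It is \emph{live} from its revelation until it leaves its bin. The live entries of a tape always lie among $\ell+1$ consecutive positions, so at most $2\ell P$ entries are live at once. Two entries with the same value \emph{meet} if they are ever live at the same time. They \emph{collide} if they are ever in their bin at the same time.

Call an entry \emph{hot} if, when it is revealed, at least $\ell^3$ other live entries have its value. Otherwise call it \emph{cold}. Call an entry \emph{shadowed} if one of the $\ell$ preceding entries on its tape is hot; this is known before its value is revealed. We use three facts.
\begin{enumerate}
\item[(i)] At any time, at most $\ell^3$ live cold entries have any given value. Otherwise the last of them to be revealed would be hot.
\item[(ii)] At any time, each tape has at most one live entry that is hot and unshadowed.
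\item[(iii)] The expected number of shadowed entries revealed is at most $2M'/\ell$. Indeed, at most $2P/\ell^2$ values are each held by $\ell^3$ or more live entries, so each entry is hot with probability at most $2/\ell^2$. Each hot entry shadows $\ell$ entries.
\end{enumerate}

\medskip\noindent\textbf{Pairs that can be counted directly.}
Suppose that $e$ and $e'$ meet, and that $e$ is revealed first. Then $e$ is live when $e'$ is revealed. Call the pair \emph{cheap} if at least one of the following holds:
\begin{enumerate}
\item $e$ is in its bin when $e'$ is revealed;
\item $e$ is hot and unshadowed;
\item $e'$ is shadowed.
\end{enumerate}
When $e'$ is revealed, it matches each live entry with probability $1/P$. There are at most $P$ candidates for $e$ in the first case, and by (ii) the same is true in the second. In the third case there are at most $2\ell P$. By (iii), the number $T$ of cheap pairs satisfies
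\begin{equation}\label{eq:cheap}
\E[T]\le M'+M'+2\ell\cdot\frac{2M'}\ell=6M'.
\end{equation}

\medskip\noindent\textbf{Collisions between hot entries.}
Let $Q$ be the number of colliding pairs of hot entries. Form a graph whose edges are those pairs that are not cheap. Each edge joins a shadowed entry $a$ to an unshadowed entry $b$, where $b$ is revealed after $a$ is revealed but before $a$ is used.

All neighbors of such an $a$ are live when $a$ is used, and all neighbors of such a $b$ are live when $b$ is revealed. So any two neighbors of a vertex meet. They are hot, and either both are shadowed or both are unshadowed, so they form a cheap pair. If $T_v$ is the number of cheap pairs containing $v$, it follows that $\deg u\le1+T_v$ whenever $u$ and $v$ are adjacent. Since $x+1/x\ge2$ for $x>0$, the number of edges is at most
\[\frac12\sum_v\sum_{u\sim v}\frac{\deg u}{\deg v}\le\frac12\sum_v(1+T_v)\le\frac{M'}2+T.\]
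Hence
\begin{equation}\label{eq:hot}
Q\le M'+2T.
\end{equation}

\medskip\noindent\textbf{Tosses with large delay.}
Consider a toss with delay greater than $2\ell^3$. By (i), more than half of the entries that it finds in its bin are hot. The total delay of all such tosses is therefore at most twice the number of pairs $(e,e')$ in which $e'$ is used by such a toss and $e$ is a hot entry that it finds.

At most $Q$ of these pairs have $e'$ hot. At most $T$ have $e'$ revealed after $e$ is used, since those pairs are cheap. In each remaining pair, $e'$ is cold and is live when $e$ is used. By (i), a given $e$ belongs to at most $\ell^3$ remaining pairs. If it belongs to any, then at some time its bin holds more than $\ell^3$ hot entries, including $e$. So $e$ collides with at least $\ell^3$ hot entries. Summing over $e$, there are at most $2Q$ remaining pairs. We conclude that
\[\sum_{i:\,X_i>2\ell^3}X_i\le2(3Q+T),\]
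and the lemma follows from \eqref{eq:cheap} and \eqref{eq:hot}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Since $M\ge P$, integrating the tail bound of Proposition \ref{prop:trunc} shows that, for every player and every integer $1\le H\le P$,
\begin{equation}\label{eq:mean}
\E\Big[\sum_i\min\{X_i,H\}\Big]=O\Big(M\sqrt{\log(2+\min\{H,M/P\})}\Big).
\end{equation}
Raising $\ell$ from $0$ or $1$ to $2$ can only help the player, and changes the claimed bound by at most a constant factor. So assume that $\ell\ge2$.

If $\ell\ge\min\{P,M/P\}$, the claim is \eqref{eq:mean} with $H=P$. Otherwise, let $H=\min\{2\ell^3,P\}$. Since every $X_i$ is less than $P$,
\[D\le\sum_i\min\{X_i,H\}+\sum_{i:\,X_i>2\ell^3}X_i.\]
By \eqref{eq:mean} and Lemma \ref{lem:large}, $\E[D]=O(M\sqrt{\log\ell})$, as required.
\end{proof}

\end{document}
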